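# The Price of Stragglers in Online Information Aggregation with Multiple Reports per Event

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed information aggregation problem of Chau, Khonji and Aftab, $N$ systems observe correlated events, and an event incurs latency until $K$ of its observers have reported it. The competitive ratios stated there decrease with $K$, and no lower bound is given for $K\ge2$. We show that no algorithm can achieve these ratios in general, and we determine what replaces them. We consider $K\ge 2$, unit message cost and linear latency, with the positive measurements of each event within a factor $\Delta$ of one another. Without intercommunication, the optimal competitive ratio is
$$\Theta\Big(\frac NK+\sqrt{\Delta\cdot\min\{K,\,N-K+1\}}\Big)$$
up to an additive $O(\log^*N)$, which can be dropped when $K\le N-(\log^*N)^2$. The lower bound allows shared randomness, and the algorithms are deterministic. Even for measurements in $\{0,1\}$, the ratio is not monotone in $K$: it has order $N^{1/3}$ at $K=N^{2/3}$ and order $\sqrt N$ at $K=N/2$. For unrestricted measurements and instantaneous transmissions, a finite ratio is possible exactly when the communication graph is connected. The optimal randomized ratio on every connected graph is $\Theta(N/K)$.

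**Index Terms:** Online algorithms, competitive analysis, lower bounds, distributed acknowledgement, stragglers.

## I. Introduction

A sender that delays its messages can batch them, at the price of stale information. The dynamic TCP ACK problem [2] captures this choice for one sender. Chau, Khonji and Aftab [1] extended it to $N$ systems with overlapping observations, where a base station needs reports from $K$ observers of each event. They call this problem $K$-DIA. More than one report is needed in several settings:

- *Localization:* A source can be located only after several sensors have reported it.
- *Quorum ACKs:* A packet is confirmed only after $K$ receivers, often a majority, have acknowledged it.

The competitive ratios stated in [1] improve as $K$ grows. For unit message cost they are $N/K+1$ without intercommunication and $O(\sqrt{N/K})$ with full intercommunication. The lower bounds in [1] concern only $K=1$. We ask which ratios are possible for $K\ge2$.

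The answer depends on an effect that is absent for $K=1$. An observer that has already reported an event keeps paying latency until the $K$-th report arrives. One slow observer, a *straggler*, can therefore impose its delay on $K-1$ others. Up to
$$s\triangleq\min\{K,\,N-K+1\}$$
stragglers can do so at once on an input that needs only $O(K)$ messages offline. A system that hears nobody cannot tell whether it is one of them.

Let $\Delta$ bound the ratio between two positive measurements of the same event. For $K\ge2$, unit message cost and linear latency, we prove the following.

- *No intercommunication:* Every randomized algorithm has ratio $\Omega(N/K+\sqrt{\Delta s})$. Deterministic algorithms match this bound, with an additional $O(\log^*N)$ term when $K>N/2$.
- *Limits of thresholds:* A single common threshold, as used in [1], does not suffice. For $K=N$ and fixed $\Delta>1$, every such threshold gives ratio $\Omega(\sqrt N)$, whereas our algorithm has ratio $O(\log^*N)$.
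- *Communication graphs:* If $\Delta$ is unrestricted, no algorithm is competitive on a disconnected graph. On every connected graph, with instantaneous transmissions, the optimal randomized ratio is $\Theta(N/K)$.

These lower bounds contradict Theorems 2, 4 and 5 of [1] (arXiv numbering) for $K\ge2$. For example, with $0/1$ measurements, $K=N/2$ and no intercommunication, the stated ratio is $3$, whereas the optimal ratio is $\Theta(\sqrt N)$. We make no claims about $K=1$.

**Outline:** Sec. II reviews earlier work, and Sec. III gives the model and a summary of the results. The algorithms appear in Secs. IV–V and the lower bounds in Sec. VI.

## II. Related Work

### A. Dynamic TCP Acknowledgement

For one sender, the optimal deterministic ratio is $2$ [2], and randomization achieves $e/(e-1)$ [3]. The closest work to ours is [1]. We take from it the model, the threshold-based algorithm, and the idea of an input whose measurements double while its time gaps halve [1, Thm. 7]. That paper also mentions a companion study of randomized algorithms, which we have not been able to consult. We know of no earlier lower bound for $K$-DIA with $K\ge2$.

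### B. Aggregation and Covering with Delay

Distributed aggregation on trees is studied in [4]–[6]. There, a request must travel to a root, and there is no quorum of observers. Set cover with delay [7], online set aggregation [8] and stochastic aggregation with prescribed resources [9] allow overlapping requirements, but have one decision-maker who sees every request. Our lower bounds arise because the observations are private.

### C. Distributed Counting and Communication

Our results on connected graphs adapt known ideas. Exponential timers were used for online problems with delay in [10]. Hierarchical counting is a standard approach to resource control and threshold detection [11], [12]. Hiding a cover of size two is familiar from communication lower bounds for set cover [13]. We prove the versions that we need.

## III. Problem Formulation

### A. Main Components

- **Systems:** There is a set $\mathcal N$ of $N$ systems. Throughout, $2\le K\le N$.
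- **Events:** Finitely many events appear at distinct times $\mathtt t^j>0$. Event $j$ has a measurement $w_i^j\ge0$ at system $i$. If $w_i^j>0$, then $i$ is an *observer* of $j$ and learns $(\mathtt t^j,w_i^j)$ at time $\mathtt t^j$. Every event has at least $K$ observers.
- **Reports:** A message from $i$ at time $t$ costs $1$ and reports all events that $i$ has observed up to and including $t$. Event $j$ is *completed* at the first time $\gamma^j$ by which $K$ distinct observers have reported it.

An input has *spread* at most $\Delta\ge 1$ if $w_i^j\le\Delta w_{i'}^j$ for any two observers $i,i'$ of any event $j$. Quorum ACKs, where $w_i^j\in\{0,1\}$, have spread $1$. The model of [1] places no restriction on the spread.

### B. Problem Definition

Let $W^j=\sum_i w_i^j$. A schedule with $C$ messages costs $C+L$, where
$$L=\sum_j W^j(\gamma^j-\mathtt t^j).$$
This is $K$-DIA with the unity cost and linear latency of [1]. The trade-off parameter $\rho\in(0,1)$ of [1] is removed by rescaling time. Since we study a special case, our lower bounds also apply to the general problem.

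We write
$$\mathtt{lat}_i(a,b)=\sum_{j:\,a<\mathtt t^j\le b}w_i^j(b-\mathtt t^j).$$
This function is continuous in $b$, and it increases strictly and without bound once $i$ has observed an event after $a$.

### C. Distributed Online Algorithms and Intercommunication

A message is heard by the sender's neighbors in a *communication graph* $\mathcal G$. *No intercommunication* means that $\mathcal G$ has no edges, and *full intercommunication* means that it is complete. Messages may carry arbitrary additional content, and every message costs $1$. As in the ideal collision-free setting of [1], transmissions take no time. Messages at the same instant are sent one after another, with ties broken by a fixed priority.

The systems know $N,K,\Delta,\mathcal G$ and the current time. A system's actions depend only on its past observations, the messages it has heard and, in a randomized algorithm, a random string that all systems may share.

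In the *threshold-based algorithm* $\mathcal A_{\rm thb}[\theta]$ of [1], system $i$ reports when $\mathtt{lat}_i(r,t)$ reaches $\theta>0$. Here $r$ is its previous reporting time, initially $0$.

**Example 1.** Let $N=K=2$, and let one event have measurements $(\Delta,1)$. The second system waits for time $\theta$, so the latency exceeds $\Delta\theta$. The offline cost is $2$.

**Example 2.** Take $K-1$ helpers and $s$ stragglers. Let $s$ events appear almost simultaneously, each with measurement $1$ at the helpers and at a straggler of its own. Each straggler waits for time $\theta$, so the latency is $sK\theta$. The offline cost is below $2K$.

The analysis in [1] uses the fact that actual latency is at most the latency that systems perceive before their own reports. This holds for $K=1$, but both examples show that it fails for $K\ge2$.

### D. Competitive Analysis and Competitive Ratio

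An algorithm is *$c$-competitive* if its expected cost on every fixed input is at most $c\cdot\mathtt{Opt}+c_0$. Here $\mathtt{Opt}$ is the centralized offline optimum, and $c_0$ does not depend on the input. The ratio $\mathtt{CR}$ is the infimum of such $c$. Our upper bounds have $c_0=0$, and our lower bounds allow any $c_0$. Table I summarizes them.

| Setting | Lower bound (randomized) | Upper bound |
|---|---|---|
| No intercommunication, $K\le N/2$ | $\max\{\frac N{128K},\frac{\sqrt{\Delta s}}{60}\}$ | $\frac{2N}K+\sqrt{\Delta s}$, deterministic |
| No intercommunication, $K>N/2$ | $\frac{\sqrt{\Delta s}}{60}$ | $52\sqrt{\Delta s}+2\log^*N$, deterministic |
| Disconnected graph, unrestricted spread | $\infty$ | none |
| Connected graph, any spread | $\frac N{128K}$ | $\frac NK+1$, randomized; $O(\frac NK\log^2N)$, deterministic |

*Table I: Competitive ratios for $K\ge2$, unit message cost and linear latency, with $s=\min\{K,N-K+1\}$.*

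All our upper bounds use the following simplification of the optimum. Write $\mathtt{Opt}=C^*+L^*$, and let $\gamma_*^j$ be the optimal completion times.

**Lemma 1 (Checkpoints).** *There is a set $F$ of at most $C^*/K$ times such that $f^j\triangleq\min\{f\in F:f\ge\mathtt t^j\}$ exists for every $j$. The quantities $L_i^*\triangleq\sum_jw_i^j(f^j-\mathtt t^j)$ satisfy $\sum_iL_i^*\le L^*$.*

*Moreover, let $X\subseteq\mathcal N$ and $\lambda>0$. A family of disjoint intervals $(a,b]$, each with $\sum_{i\in X}\mathtt{lat}_i(a,b)\ge\lambda$, has at most $|F|+\sum_{i\in X}L_i^*/\lambda$ members.*

*Proof:* Sort the optimal messages by time, and let $F$ contain the time of every $K$-th message. The interval $[\mathtt t^j,\gamma_*^j]$ contains $K$ consecutive messages. Hence $f^j\le\gamma_*^j$, which proves the first part.

At most $|F|$ of the given intervals meet $F$. In any other interval $(a,b]$, every event has $f^j>b$. The events of that interval therefore contribute at least $\lambda$ to $\sum_{i\in X}L_i^*$. ∎

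## IV. No Intercommunication

### A. A Smaller Threshold

For $K\le N/2$, it suffices to change the threshold.

**Theorem 1.** *For inputs of spread at most $\Delta$, let $\theta=1/\sqrt{(K-1)\Delta}$. Then*
$$\mathtt{CR}(\mathcal A_{\rm thb}[\theta])\le \frac{2N}K+\sqrt{(K-1)\Delta}.$$

*Proof:* Apply Lemma 1 to the intervals between the reports of each system. This gives
$$C\le \frac NK C^*+\frac{L^*}\theta .$$

Let $r_i^j$ be the time at which observer $i$ first reports $j$. Each report accounts for perceived latency exactly $\theta$, so $\sum_{i,j}w_i^j(r_i^j-\mathtt t^j)=\theta C$. We divide the terms $w_i^j(\gamma^j-\mathtt t^j)$ of $L$ into three groups.

First, the terms with $r_i^j\ge\gamma^j$ sum to at most $\theta C$. Second, the remaining terms with $\gamma^j\le\gamma_*^j$ sum to at most $L^*$.

Third, suppose that $\gamma^j>\gamma_*^j$. At most $K-1$ observers report $j$ strictly before $\gamma^j$. Hence one of the $K$ observers used by the optimum, say $i'$, has $r_{i'}^j\ge\gamma^j$. The remaining terms of $j$ sum to at most
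$$(K-1)\Delta\, w_{i'}^j(r_{i'}^j-\mathtt t^j).$$
Charge this amount to a message that $i'$ sends in the optimum at a time $u\in[\mathtt t^j,\gamma_*^j]$. Since $\mathtt t^j\le u<r_{i'}^j$, every event charged to this message is first reported by $i'$ in its first online report after $u$. The total charge to the message is therefore at most $(K-1)\Delta\theta=1/\theta$.

Thus $L\le\theta C+L^*+C^*/\theta$. As $\theta\le1$,
$$C+L\le\Big(\frac{2N}K+\frac1\theta\Big)C^*+\Big(2+\frac1\theta\Big)L^*.\qquad∎$$

### B. Milestones for Large Quorums

Now let $K>N/2$, so that $s=N-K+1$. Any $s$ systems then include an observer of any given event. This limits the number of stragglers at one time scale. However, systems with different previous reporting times can be stragglers at different scales, which defeats every common threshold (Theorem 7).

Our algorithm keeps counting the latency of events that it has already reported. It reports whenever this count passes a milestone. Let $b_0=1$ and $b_{k+1}=2^{b_k}$, and let $q=\log^*N$ be the least index with $b_q\ge N$. Put $\theta=1/\lceil\sqrt{\Delta s}\rceil$ and
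$$\Lambda=\{\theta/b_q^2,\ \theta/b_{q-1}^2,\ \dots,\ \theta/b_1^2\}\ \cup\ \{\theta,2\theta,\dots,1\}.$$

> **Algorithm 1:** $\mathcal A_{\rm mil}$ at system $i$
>
> **Init.:** $p\leftarrow0$ (the start of the current phase)
>
> 1. Whenever $\mathtt{lat}_i(p,t_{\rm now})$ reaches a value in $\Lambda$, send a report.
> 2. If that value is $1$, set $p\leftarrow t_{\rm now}$.

Every phase that contains an observed event ends, so each event is reported by all its observers.

**Theorem 2.** *For $K>N/2$ and inputs of spread at most $\Delta$,*
$$\mathtt{CR}(\mathcal A_{\rm mil})\le52\sqrt{\Delta s}+2\log^*N.$$

*Proof:* **Step 1: Messages.** A completed phase has $q+1/\theta$ reports. By Lemma 1, the systems complete at most $N|F|+L^*$ phases in total. Hence
$$C\le(q+1/\theta)(2C^*+L^*).\tag{1}$$

**Step 2: Late events.** Call $j$ *late* if $\gamma^j-f^j>f^j-\mathtt t^j$. The other events have total latency at most $2L^*$. Let $w^j$ be the least positive measurement of $j$. A late event has latency at most $2N\Delta w^j(\gamma^j-f^j)$.

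Fix $f\in F$, and let $J$ be the set of late events with $f^j=f$. We will prove that
$$\sum_{j\in J}w^j(\gamma^j-f)\le12s\theta.\tag{2}$$

Consider the state after all actions at time $f$. Let $p_i$ be the start of the current phase of system $i$, and let $J_i$ be the set of events that it observed in $(p_i,f]$. Call $i$ *active* if $J_i\ne\varnothing$. For an active system, let $f+Q_i>f$ be its next reporting time, and put
$$A_i=f-p_i,\qquad V_i=\sum_{j\in J_i}w_i^j,\qquad \ell_i=\mathtt{lat}_i(p_i,f).$$
If $\lambda^+$ is the least milestone above $\ell_i$, then
$$V_iQ_i\le\lambda^+-\ell_i,\qquad V_iA_i\ge\ell_i.\tag{3}$$

For $j\in J$, let $\beta(j)$ be the observer whose report completes $j$. It sent no report in $[\mathtt t^j,f]$. It is therefore active, and
$$j\in J_{\beta(j)},\qquad \gamma^j-f=Q_{\beta(j)}>f-\mathtt t^j.\tag{4}$$

**Step 3: A covering claim.** Let $g\ge0$ be an integer. Let $X$ be a set of active systems, each satisfying $V_iQ_i\le\mu$ and $Q_i\le2^gA_i$. We claim that
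$$\sum_{j\in J:\ \beta(j)\in X}w^jQ_{\beta(j)}\le(2g+1)s\mu.\tag{5}$$

We assign each event in this sum to a system $i\in X$ with $j\in J_i$. The values $w^j$ assigned to $i$ then total at most $V_i$. If $|X|\le s$, assigning $j$ to $\beta(j)$ proves (5). Otherwise, let $Y$ consist of $s$ members of $X$ with the largest $Q_i$, and put $Q=\min_{i\in Y}Q_i$.

- If $\beta(j)\in Y$, assign $j$ to $\beta(j)$.
- If $\beta(j)\notin Y$ and $Q_{\beta(j)}\le2^{-g}Q$, choose an observer $i\in Y$ of $j$, which exists because $|Y|=s$. By (4), $f-\mathtt t^j<2^{-g}Q_i\le A_i$. Hence $j\in J_i$, and we assign $j$ to $i$.

In both cases $Q_{\beta(j)}\le Q_i$ for the chosen system $i$. These events contribute at most $s\mu$.

For the other events, $Q_{\beta(j)}$ lies in one of the $g$ bands $(2^{-h}Q,2^{1-h}Q]$, $1\le h\le g$. Fix a band and consider the systems of $X\setminus Y$ whose $Q_i$ lies in it. Let $Z$ consist of $s$ of them with the earliest $p_i$, or of all of them if there are fewer than $s$.

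If $\beta(j)\in Z$, assign $j$ to $\beta(j)$. Otherwise $|Z|=s$, so some $i\in Z$ observes $j$. Then $p_i\le p_{\beta(j)}<\mathtt t^j$, so $j\in J_i$, and we assign $j$ to $i$. In both cases $Q_{\beta(j)}\le2Q_i$. Each band therefore contributes at most $2s\mu$, which proves (5).

**Step 4: Summing over milestones.** We partition the active systems by $\ell_i$, and split the sum in (2) according to the class of $\beta(j)$.

- If $\ell_i\ge\theta$, then (3) gives $V_iQ_i\le\theta$ and $Q_i\le A_i$. By (5), this class contributes at most $s\theta$.
- If $\theta/b_k^2\le\ell_i<\theta/b_{k-1}^2$ with $1\le k\le q$, then (3) gives $V_iQ_i\le\theta/b_{k-1}^2$ and $Q_i\le b_k^2A_i=2^{2b_{k-1}}A_i$. By (5), this class contributes at most
$$(4b_{k-1}+1)\frac{s\theta}{b_{k-1}^2}\le\frac{5s\theta}{b_{k-1}}.$$
Since $b_k\ge2^k$, these classes together contribute at most $10s\theta$.
- If $\ell_i<\theta/b_q^2$, then $V_iQ_i\le\theta/N^2$. By (4), this class contributes at most $\theta/N$.

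This proves (2). Summing over $F$ and using $N|F|\le2C^*$, we obtain
$$L\le2L^*+24N\Delta s\theta|F|\le2L^*+48\sqrt{\Delta s}\,C^*.$$
Adding (1) and using $1/\theta\le2\sqrt{\Delta s}$ completes the proof. ∎

**Remark:** The small milestones play two roles in (3). The next milestone bounds how much latency a straggler can cause. The previous milestone shows that its phase is old enough to contain the events delayed by much faster stragglers. Spacing the milestones by towers makes the total loss converge.

## V. Full and Partial Intercommunication

On a connected graph, a system can raise an *alarm*, which every other system repeats once on first hearing it. An alarm costs $N$ messages and completes all events so far. Alarms divide time into phases known to all systems. This removes the dependence on the spread.

> **Algorithm 2:** $\mathcal A_{\rm alarm}$ at system $i$
>
> 1. On observing $j$, start an independent exponential timer of rate $w_i^j/K$.
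> 2. When a timer rings, raise an alarm.
> 3. At every alarm, transmit once and cancel all timers.

**Theorem 3.** *Let $\mathcal G$ be connected and the spread unrestricted. Then $\mathtt{CR}(\mathcal A_{\rm alarm})\le N/K+1$. There is also a deterministic algorithm with ratio $O((N/K)\log^2N)$.*

*Proof:* Let $P$ be the number of alarms, and let $X_i^j$ be the duration drawn for timer $(i,j)$. At most $|F|$ phases meet $F$. Any other alarm is raised by a timer with $X_i^j<f^j-\mathtt t^j$, an event of probability at most $w_i^j(f^j-\mathtt t^j)/K$. Thus
$$\mathbb E[P]\le|F|+L^*/K\le\mathtt{Opt}/K.$$

Fix $(i,j)$. Let $\mathtt t^j+\tau$ be the end of the phase containing $\mathtt t^j$ when this one timer is disabled, allowing $\tau=\infty$. Then $\tau$ is independent of $X_i^j$, and
$$w_i^j\,\mathbb E[\gamma^j-\mathtt t^j]= w_i^j\,\mathbb E[\min\{X_i^j,\tau\}]=K\Pr[X_i^j<\tau].$$
The last probability is the probability that this timer raises an alarm. Summing gives $\mathbb E[L]=K\,\mathbb E[P]$. The expected cost is $(N+K)\mathbb E[P]\le(N/K+1)\mathtt{Opt}$.

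For the deterministic algorithm, traverse a spanning tree. Pad the traversal by repeating its last vertex, to get a walk with $D=2^h$ positions, where $2N\le D<4N$. Give each system one position at which it occurs. Each dyadic block of $2^\ell$ positions, $0\le\ell\le h$, has a counter kept at its first position.

Let $p$ be the time of the last alarm, initially $0$. Whenever $\mathtt{lat}_i(p,t)$ reaches a positive integer, system $i$ adds a token to the counter of its singleton block. Simultaneous tokens are handled one at a time. A counter at level $\ell<h$ that holds $2^\ell$ tokens passes them to its parent, using at most $2^\ell$ messages along the walk. When the top counter receives tokens, it raises an alarm, and all counters are reset.

Before the last token of a phase is added, each of the $h$ lower levels holds fewer than $D$ tokens. The number $T$ of tokens in the phase therefore satisfies $K\le D/2\le T\le hD$. The phase uses at most $hT+N$ messages and has latency at most $T+N$, so it costs $O(N\log^2N)$. Lemma 1 with $X=\mathcal N$ and $\lambda=K$ bounds the number of phases by $\mathtt{Opt}/K$. ∎

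## VI. Lower Bounds of Competitive Ratios

A *round* is a finite set of events in a bounded time window. Its *online cost* is the number of messages sent in the window plus the latency that its events accrue in the window. We measure time from the start of the window.

**Lemma 2 (Repetition).** *Fix a randomized algorithm. Suppose that after every fixed sequence of rounds there is a finitely supported distribution on next rounds with expected online cost at least $B$. If every round in its support has offline cost at most $B'$, then $\mathtt{CR}\ge B/B'$.*

*Proof:* Some round in the support has online cost at least $B$ in expectation over the algorithm's randomness alone. Append it and repeat. Later events do not affect earlier windows. After $R$ rounds we have a fixed input with expected cost at least $RB$ and $\mathtt{Opt}\le RB'$. Let $R\to\infty$. ∎

### A. Stragglers

The next theorem shows that no algorithm can escape Examples 1 and 2 by reporting early. A straggler sees exactly what it would see on an input where early reports are wasteful.

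**Theorem 4.** *Without intercommunication, every randomized algorithm for inputs of spread at most $\Delta$ has competitive ratio at least $\sqrt{\Delta s}/60$. This holds even if all measurements lie in $\{0,1,\Delta\}$.*

*Proof:* **Step 1: The inputs.** Fix a set $U$ of $n=K-1+s$ systems. We have $K\le n\le\min\{N,2K-1\}$, and so $K-1\ge n/3$. Put
$$m=\lceil\sqrt{\Delta s}\rceil,\qquad\delta=\frac1m,\qquad u_h=2\delta(1-2^{-h}),\qquad\eta=\frac{\delta}{2^ms\Delta}.$$
The window is $(0,2\delta]$. For $1\le h\le m$, the interval $I_h=(u_{h-1},u_h]$ has length $2\delta2^{-h}$.

In $(u_{h-1},u_{h-1}+\eta]$, fix $s$ disjoint sets of $2^h$ times each. *Batch* $(h,a)$ consists of one event at each time of the $a$-th set. Draw $a_1,\dots,a_m$ independently and uniformly from $\{1,\dots,s\}$. We define two kinds of random rounds.

- $\sigma^{\rm ramp}$: The batches $(1,a_1),\dots,(m,a_m)$ appear, with measurement $1$ at every system of $U$.
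- $\sigma^{h}$: The first $h-1$ batches appear as in $\sigma^{\rm ramp}$. Independently, choose a uniformly random injection $\pi:\{1,\dots,s\}\to U$. The $K-1$ systems of $U$ outside its image are the helpers. Then all $s$ batches $(h,a)$ appear. Batch $(h,a)$ has measurement $1$ at $\pi(a)$ and measurement $\Delta$ at each helper. No further events appear.

All other measurements are zero. Every event has at least $K$ observers, and the spread is at most $\Delta$.

**Step 2: Offline cost.** In either kind of round, let all systems of $U$ report once, at the last arrival. A batch of index $k$ that has measurement $1$ throughout $U$ incurs latency at most
$$n2^k(2\delta-u_{k-1})=4n\delta.$$
The final $s$ batches of $\sigma^h$ together incur at most $s2^hn\Delta\eta\le n\delta$. The offline cost is thus at most $n+4nm\delta=5n$.

**Step 3: Online cost.** Fix any earlier input. Define
$$x_h=\frac1n\sum_{i\in U}\Pr_{\sigma^{\rm ramp}}[\,i\text{ transmits during }I_h\,].$$
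If $x_h\ge1/2$ for all $h$, the expected online cost of $\sigma^{\rm ramp}$ is at least $nm/2$.

Otherwise, choose $h$ with $x_h<1/2$. Consider the observations of system $i$ up to time $u_h$. Their distribution in $\sigma^h$ given $\pi(a)=i$ equals their distribution in $\sigma^{\rm ramp}$ given $a_h=a$. The system hears no messages, and the algorithm's randomness is independent of the input. Therefore
$$\sum_{a=1}^s\Pr_{\sigma^h}[\pi(a)\text{ is silent in }I_h]
=\sum_{a=1}^s\frac1n\sum_{i\in U}\Pr_{\sigma^{\rm ramp}}[i\text{ is silent in }I_h\mid a_h=a]
=s(1-x_h).$$

In $\sigma^h$, the events of batch $(h,a)$ have exactly $K$ observers. If $\pi(a)$ is silent in $I_h$, none of them is completed by time $u_h$. Each then waits at least $|I_h|-\eta\ge\delta2^{-h}$, so the batch accrues latency at least $(K-1)\Delta\delta$. Since $m\le2\sqrt{\Delta s}$, the expected online cost of $\sigma^h$ is at least
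$$\frac s2(K-1)\Delta\delta\ \ge\ \frac{n\Delta s}{6m}\ \ge\ \frac{n\sqrt{\Delta s}}{12}.$$

In both cases Lemma 2 applies with $B=n\sqrt{\Delta s}/12$ and $B'=5n$. ∎

**Remark:** The batches are exponentially large only to keep the measurements in $\{0,1,\Delta\}$. A batch of index $h$ can be replaced by one event whose measurements are multiplied by $2^h$. The spread and the proof are unchanged, and a round then has at most $m+s$ events.

**Theorem 5.** *If $\mathcal G$ is disconnected, every randomized algorithm for inputs of spread at most $\Delta$ has competitive ratio at least $\sqrt{\Delta/K}/40$. In particular, no algorithm is competitive for unrestricted spread.*

*Proof:* Partition $\mathcal N$ into nonempty sets $X,Y$ with no edges between them. Since $K\ge2$, some set $U$ of $K$ systems meets both. Name the sides so that $|U\cap Y|\ge K/2$, and fix $i\in U\cap X$.

Use the batches of Theorem 4 with $s$ replaced by $1$, $n=K$ and $m=\lceil\sqrt{K\Delta}\rceil$. Define $\sigma^{\rm ramp}$ as before. Let $\sigma^h$ consist of its first $h$ batches, with the measurements of the last batch raised to $\Delta$ on $U\cap Y$. As before, each round has offline cost at most $5K$.

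Up to time $u_h$, the systems of $X$ behave identically on these two rounds. If $i$ transmits in every $I_h$ with probability at least $1/2$, then $\sigma^{\rm ramp}$ has expected online cost at least $m/2$. Otherwise some $\sigma^h$ has expected online cost at least $\frac12\cdot\frac K2\cdot\frac\Delta m$. Both quantities are at least $\sqrt{K\Delta}/8$, and Lemma 2 applies. ∎

### B. The Term $N/K$

**Theorem 6.** *On every communication graph, every randomized algorithm has competitive ratio at least $N/(128K)$, even if all measurements lie in $\{0,1\}$.*

*Proof:* Every ratio is at least $1$, so assume $K\le N/2$. Fix a set $H$ of $K-1$ systems, and let $U$ be the other $n=N-K+1>N/2$ systems. A round has $M=2^n$ events at fixed times in $(0,\eta]$, where $\eta=1/(MN)$. Its window is $(0,\eta+n]$. The systems of $H$ observe all events, and system $i\in U$ has a measurement vector $z_i\in\{0,1\}^M$.

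Under $\Pr_0$, the vectors $z_i$ are independent and uniform. For distinct $a,b\in U$, let $\Pr_{ab}$ be the same distribution, except that $z_b$ is the complement of $z_a$. Our random round chooses $(a,b)$ uniformly and then draws from $\Pr_{ab}$. Every event has $K$ observers in $H\cup\{a,b\}$. If these systems report at time $\eta$, the cost is at most $K+2\le2K$.

The distribution $\Pr_0$ is used only for comparison. It may produce events with fewer than $K$ observers, so we let a system stay silent on any history for which its rule is undefined.

Fix the earlier input and the random string. Put $r=\lfloor n/8\rfloor$. Let $E_{ab}$ be the event that $a$ or $b$ sends one of the first $r$ messages in the window. These messages have at most $r$ senders, so the average of $\Pr_0[E_{ab}]$ over $(a,b)$ is at most $2r/n\le1/4$.

Consider the *muted run*, in which $a$ and $b$ are prevented from transmitting in the window. It depends on neither $z_a$ nor $z_b$. Let $D_a$ be the event that $a$, listening to the muted run, would transmit in the window while fewer than $r$ messages have been sent in it. Define $D_b$ likewise. The real and muted runs agree until $a$ or $b$ first transmits, so $E_{ab}=D_a\cup D_b$.

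The event $D_a$ does not depend on $z_b$, and $D_b$ does not depend on $z_a$. If either vector is omitted, the remaining vectors have the same distribution under $\Pr_0$ and $\Pr_{ab}$. Hence
$$\Pr\nolimits_{ab}[E_{ab}]\le\Pr\nolimits_0[D_a]+\Pr\nolimits_0[D_b]\le2\Pr\nolimits_0[E_{ab}].$$
Thus $E_{ab}$ has probability at most $1/2$ in our random round.

The probability that every event has an observer in $U\setminus\{a,b\}$ is $(1-2^{2-n})^{M}\le e^{-4}<1/4$. With probability at least $1/4$, therefore, $E_{ab}$ fails and some event has no such observer. In this case, either more than $n/8$ messages are sent, or $a$ and $b$ are silent throughout the window. If they are silent, that event is not completed and accrues latency at least $n$.

The expected online cost is at least $n/32$. Lemma 2 gives $\mathtt{CR}\ge n/(64K)\ge N/(128K)$. ∎

**Remark:** Theorems 1–6 give all entries of Table I. Without intercommunication, the bounds match within a constant factor if $K\le N/2$ or $\Delta s\ge(\log^*N)^2$. This includes every $K$ with $2\le K\le N-(\log^*N)^2$.

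### C. Threshold-based Algorithms

**Theorem 7.** *Let $K=N$ and $\Delta>1$. For every $\theta>0$, the ratio of $\mathcal A_{\rm thb}[\theta]$ on inputs of spread at most $\Delta$ is at least $\sqrt N/4$.*

*Proof:* We give two inputs, with time measured from the first event. Each can be repeated once all its events have been reported, so additive constants do not matter.

First, for $1\le h\le m$, let an event with measurement $2^h$ at every system appear at time $2\theta(1-2^{1-h})$. Each event is reported by all systems before the next appears, so the online cost is at least $Nm$. If every system instead reports once, at time $2\theta$, the cost is $N+4N\theta m$. Letting $m\to\infty$ gives $\mathtt{CR}\ge1/(4\theta)$.

Second, choose $\Delta\ge v_1>\dots>v_N\ge1$, and choose times with
$$0=t_0<\theta/v_1<t_1<\theta/v_2<\dots<\theta/v_N<t_N.$$
An event at $t_0$ has measurement $v_i$ at system $i$. For $1\le a\le N$, an event $e_a$ at $t_a$ has measurement $\varepsilon2^{-a}$ at every system.

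For small $\varepsilon$, the first report of system $a$ lies in $(t_{a-1},t_a)$. Its remaining events $e_a,\dots,e_N$ have total measurement below $2\varepsilon2^{-a}$. Its second report is therefore no earlier than $t_a+\theta2^a/(2\varepsilon)$. Since $K=N$, event $e_a$ has latency at least $N\theta/2$, and the online cost is at least $N^2\theta/2$.

If all systems report at $t_0$ and $t_N$, the cost is at most $2N+N\varepsilon t_N$. Letting $\varepsilon\to0$ gives $\mathtt{CR}\ge N\theta/4$. Finally, $\max\{1/(4\theta),N\theta/4\}\ge\sqrt N/4$. ∎

## VII. Conclusion

Requiring several reports per event makes the offline optimum more expensive, but it also lets one system impose its delay on others. For unit message cost, linear latency and no intercommunication, these two effects give the terms $N/K$ and $\sqrt{\Delta\min\{K,N-K+1\}}$. Any connected communication graph lets a randomized algorithm remove the second term, and no graph removes the first.

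Two gaps remain. We do not know whether the additive $\log^*N$ in Theorem 2 is necessary; the simplest open case is $K=N$ with $\Delta=2$. We also do not know whether deterministic algorithms can achieve $O(N/K)$ on every connected graph.
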